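# Beyond the Base-$(k+1)$ Graph: Finite-time Convergent Topologies of Minimum Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning, a well-chosen sequence of sparse graphs gives every node the exact average after finitely many rounds. The Base-$(k+1)$ Graph of Takezawa et al. does so on $n$ nodes with maximum degree $k$ in at most $2\log_{k+1}n+2$ rounds, whereas counting shows that $\lceil\log_{k+1}n\rceil$ rounds are necessary. We study the exact minimum number of rounds, keeping all mixing matrices symmetric, nonnegative and doubly stochastic. For every $k\ge8$ and every $n$, we prove that the minimum is $\lceil\log_{k+1}n\rceil$ or $\lceil\log_{k+1}n\rceil+1$, and that both values occur infinitely often. When $k/\log\log n\to\infty$ and $n>(k+1)^2$, the counting bound is attained for almost all $n$. For $k\le 7$ and large $n$, we determine the best additive constant to within one round, or within two rounds when $k=1$.

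## 1 Introduction

Decentralized learning replaces global averaging by exchanges between neighbors. The maximum degree of the topology governs the cost of one round, and its mixing speed governs how far the local models drift apart. Finite-time convergent topologies do well on both counts: every graph in the sequence is sparse, and one pass through the sequence computes the exact average.

The 1-peer hypercube [10] and the 1-peer exponential graph [12] have this property when $n$ is a power of two. Takezawa et al. [11] removed the restriction on $n$. Their Theorem 1 bounds the length of the Base-$(k+1)$ Graph by $2\log_{k+1}n+2$ for every maximum degree $k$. In the other direction, a value reaches at most $(k+1)^m$ nodes in $m$ rounds, so the length is at least
$$\ell:=\lceil\log_{k+1}n\rceil .$$
No estimate with an unspecified additive constant can tell whether this lower bound is the true answer.

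This leads to our question: *When do $\ell$ rounds suffice, and how many additional rounds can be necessary?* We address it with a construction that we call the **Mirror-$(k+1)$ Graph**, together with lower bounds.

- For $k\ge8$, **one additional round suffices for every $n$** (Theorem 1). That round is necessary for infinitely many $n$ (Theorem 4).
- **No additional round is needed** if $\ell\ge3$, $k\ge50\log_2\ell$ and $n\le(k+1-25\log_2\ell)(k+1)^{\ell-1}$ (Theorem 2). This covers all but a fraction $25\log_2(\ell)/k$ of the sizes $n$ with a given $\ell$.
- For large $n$, two additional rounds suffice when $2\le k\le7$, and four suffice when $k=1$ (Theorem 3). Our lower bounds in these cases are one and two rounds, respectively, so a gap remains.

**Table 1.** Lengths of finite-time convergent topologies with symmetric weights.

| Topology | Maximum degree | Number of nodes | Length |
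|---|---|---|---|
| 1-peer hypercube [10] | $1$ | a power of 2 | $\ell$ |
| Base-$(k+1)$ [11] | any $k$ | all $n$ | $\le2\log_{k+1}n+2$ |
| Mirror-$(k+1)$ | $k\ge8$ | all $n$ | $\le\ell+1$ (sharp) |
| Mirror-$(k+1)$ | $k\gg\log\log n$ | almost all $n>(k+1)^2$ | $\ell$ (optimal) |
| Mirror-$(k+1)$ | $2\le k\le7$ | all large $n$ | $\le\ell+2$ |
| Mirror-$2$ | $1$ | all large $n$ | $\le\ell+4$ |

## 2 Related Work

**Finite-time Convergent Topologies.** De Bruijn graphs [3] and hyper-cuboids [9] reach exact consensus, but they are sparse only when $n$ has small prime factors. The work closest to ours is [11], together with the factorizations of Jiang et al. [6]. Both average inside blocks, exchange between blocks, and average inside the blocks again. We borrow this three-part pattern. When the blocks come from the base-$(k+1)$ expansion of $n$, the largest is comparable to $n$, which doubles the length. Our blocks have about $\sqrt n$ nodes for fixed $k$, and our exchange takes one or two rounds. Janzer et al. [5] study pairwise weighted averaging for arbitrary $n$, minimizing the total number of exchanges instead of the number of rounds.

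**Other Communication Models.** If nodes keep auxiliary variables, global sums can be computed in the optimal number of rounds [1, 2]. Ding et al. [4] adapted this idea to decentralized SGD. Their updates are not doubly stochastic, and Theorem 4 shows that the two models have different optima. The parity obstruction in Theorem 4(a) is classical for gossiping with $k=1$ [7].

## 3 Preliminaries and Notation

**Notation.** We write $q:=k+1$, and $J$ denotes the $n\times n$ matrix with all entries $1/n$.

**Topology.** A *mixing matrix* is a symmetric nonnegative matrix with row sums $1$. Its *degree* is the largest number of nonzero off-diagonal entries in a row. A *round* is a mixing matrix of degree at most $k$. The matrices of the Base-$(k+1)$ Graph are rounds in this sense.

**Definition 1.** $T_k(n)$ is the least $m$ for which there are rounds with $W_m\cdots W_1=J$. $N_k(m)$ is the largest integer $N$ such that $T_k(n)\le m$ for all $n\le N$.

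The identity is a round, so a sequence can always be lengthened. Complete graphs give $N_k(1)=q$.

**Blocks.** A *block partition* for a product $A$ of rounds is a partition of the nodes such that nodes in the same part have equal rows of $A$. Nodes in one block therefore hold the same value. This value need not be the average of their own inputs.

Suppose that $j\le q$ disjoint sets have $c$ nodes each, and that each lies inside a block. To *merge* them, we form $c$ disjoint cliques, each with one node from every set and all weights $1/j$. After this round their union is a block of size $jc$.

**Cutting.** We use the north-west corner rule for transportation problems. Take a list of *items* with masses and a list of *bins* with capacities, both with the same total. Lay out each list as consecutive subintervals of one common interval. An intersection of an item and a bin with positive length is a *piece*. We will repeatedly use the following fact.

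> **(C)** If all intervals in one list have length at least $y$, then an interval of length at most $x$ in the other list contains at most $\lceil x/y\rceil+1$ pieces.

Indeed, containing $j\ge2$ pieces forces $x>(j-2)y$.

## 4 Construction of the Mirror-$(k+1)$ Graph

The construction grows blocks for about half of the rounds, connects them by a bridge, and then runs a growth phase backwards. Proofs not given here are in the appendices.

### 4.1 Mirroring

A *bridge* between partitions $\mathcal S$ and $\mathcal S'$ is a matrix $B$ whose *block sums* satisfy
$$\sum_{x\in S',\,y\in S}B_{xy}=\frac{|S||S'|}{n}\qquad(S\in\mathcal S,\ S'\in\mathcal S').$$
When $\mathcal S'=\mathcal S$, we call it a bridge for $\mathcal S$.

**Lemma 1.** Let $A$ and $A'$ be products of $h$ and $h'$ rounds, with block partitions $\mathcal S$ and $\mathcal S'$. If a bridge $B$ between them is a product of $b$ rounds, then $T_k(n)\le h+b+h'$.

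*Proof.* Let $P$ and $P'$ average within the parts of $\mathcal S$ and $\mathcal S'$. Then $PA=A$, $P'A'=A'$ and $P'BP=J$. Hence
$$A'^{\top}BA=A'^{\top}P'BPA=A'^{\top}JA=J.$$
By symmetry of the rounds, $A'^\top$ consists of the rounds of $A'$ in reverse order. ∎

### 4.2 Growing the Blocks

After $t$ rounds, most blocks will be *regular*, of size $q^t$. The others are *exceptional*. The *relative size* of a block is its size divided by $q^t$. Initially all nodes are regular singletons.

An exceptional block may have no partners of its own size. We supply them by a *split-merge*. Given an exceptional block of size $c<q^t$, take $k$ regular blocks and split each into sets of sizes $c$ and $q^t-c$. Merge the exceptional block with the $k$ sets of size $c$. In the same round, merge the other $k$ sets. A block of relative size $x$ thus yields two exceptional blocks, of relative sizes
$$x\qquad\text{and}\qquad\varphi(x):=\frac kq(1-x).$$
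Since $\varphi$ is a contraction, losses in relative size do not accumulate.

Put $p=\lfloor k/2\rfloor$. One round performs the following steps on disjoint sets of nodes.

- **Step 1.** Apply a split-merge to every exceptional block.
- **Step 2.** Let $j\in\{0,\dots,k\}$ be the number of unused regular blocks modulo $q$. Perform $j$ merges of $p+1$ regular blocks and $q-j$ merges of $p$ regular blocks. The $q$ resulting blocks are exceptional.
- **Step 3.** The number of unused regular blocks is now divisible by $q$. Merge them $q$ at a time.

**Lemma 2.** Let $k\ge8$, $h\ge1$ and $n\ge2^{h-1}q^{h+1}$. Then $h$ such rounds can be performed. They leave $(2^h-1)q$ exceptional blocks, all with relative sizes in $[\alpha,\beta]$, where
$$\alpha:=\frac{k-1}{2q},\qquad\beta:=\frac{k+2}{2q}.$$

### 4.3 One-round Bridge

Consider a partition into $L\ge1$ regular blocks of size $g$ and exceptional blocks $E_1,\dots,E_r$ of sizes $s_1,\dots,s_r$. Label the regular nodes $(a,j)$, where $a\in\mathbb Z_L$ is the block and $j\in\{1,\dots,g\}$. The nodes with a given $j$ form *sheet* $j$. The *residual capacity* of a node is $1$ minus the total weight assigned to it so far.

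Fix an integer $\tau\ge1$. We build a matrix in three steps.

- **Step 1.** For each $e$, choose a map $\pi_e:\{1,\dots,r\}\to E_e$ that uses each node at most $\tau$ times. For $e\le f$, join $\pi_e(f)$ and $\pi_f(e)$ with weight $s_es_f/n$. For $e=f$ this is a self-loop.
- **Step 2.** Assign each $E_e$ to a sheet $j_e$, with at most $\tau$ blocks per sheet. Take one item of mass $s_eg/n$ for each $a\in\mathbb Z_L$, and cut these items into the residual capacities of the nodes of $E_e$. A piece of mass $w$ of item $a$ in node $x$ becomes an edge of weight $w$ between $x$ and $(a,j_e)$.
- **Step 3.** All nodes of a sheet now have the same residual capacity. Use the sheet as one bin of that capacity. Take one item of mass $g^2/n$ for each $c\in\mathbb Z_L$, and cut these items into the sheets. For a piece of mass $w$ of item $c$ in sheet $j$, add $w$ to the entry $((a,j),(c-a,j))$ for every $a$.

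**Lemma 3.** Suppose that $\sigma\le s_e\le\sigma'$ for all $e$, where $0<\sigma\le\sigma'\le g$, and that
$$r\le\tau\sigma,\qquad\tau\sigma'g\le n,\qquad2\tau\sigma'^2\le n.$$
Then these steps produce a bridge that is a mixing matrix of degree at most
$$\max\left\{\left\lceil\frac n{\sigma g}\right\rceil+1+\tau,\ \left\lceil\frac n{g^2}\right\rceil+1+3\tau\right\}.$$

### 4.4 Bridges for Even Length and Small Degree

Lemma 3 gives sequences of odd length. The next bridge gives even length with almost no loss when $k$ is large. A *family* is a collection of $k$ or $q$ blocks of equal size.

**Lemma 4.** Let $g\ge q$, $g/2\le\sigma\le g$ and $n\ge12qg^2$. Suppose that a partition consists of $L$ regular blocks of size $g$, where $L$ is a positive multiple of $kq$, and at most $3g$ families with block sizes in $[\sigma,g]$. Then it has a bridge $WP$, where $P$ is a round and $W$ is a mixing matrix of degree at most $\lceil n/(k\sigma g)\rceil+22$.

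The last bridge needs larger blocks, but has degree one or two.

**Lemma 5.** Let $\kappa\in\{1,2\}$. Let $(s_a)$ and $(t_b)$ be lists of positive integers, each with sum $n$. In each list, label the entries regular or exceptional, with at least three times as many regular entries as exceptional ones. Suppose that
$$\frac{s_at_b}{n}\ge\begin{cases}6/\kappa&\text{if both entries are regular,}\\2/\kappa&\text{if exactly one is regular.}\end{cases}$$
Then there are two partitions with these sizes and a bridge between them that is a mixing matrix of degree at most $\kappa$.

### 4.5 Length

We use the name Mirror-$(k+1)$ Graph for the sequences assembled from these components in Appendix B. They give the following bounds.

**Theorem 1.** For all $k\ge8$ and $m\ge1$,
$$N_k(m)\ge\frac{k-4}{4}(k+1)^{m-1}.$$
In particular, $T_k(n)\le\lceil\log_{k+1}n\rceil+1$ for every $n$.

**Theorem 2.** If $m\ge3$ and $k\ge50\log_2m$, then
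$$N_k(m)\ge(k+1-25\log_2m)(k+1)^{m-1}.$$

**Theorem 3.** Fix $k$. For all sufficiently large $n$, we have $T_k(n)\le\lceil\log_{k+1}n\rceil+2$ if $k\ge2$, and $T_1(n)\le\lceil\log_2n\rceil+4$.

The additional round cannot always be removed.

**Theorem 4.**

(a) If $k$ and $n$ are odd, $m\ge1$ and $n>k(k+1)^{m-1}$, then $T_k(n)\ge m+1$.

(b) If $k\ge2$, $m\ge2$ and $n=(k+1)^m-1$, then $T_k(n)\ge m+1$.

(c) If $m\ge3$ and $n=2^m-1$, then $T_1(n)\ge m+2$.

Together with the counting bound, these theorems give exact values.

**Corollary 1.** Let $k\ge8$, $n>q$ and $\ell=\lceil\log_qn\rceil$. Then $T_k(n)\in\{\ell,\ell+1\}$. Moreover:

1. $T_k(n)=\ell$ if $n\le\frac{k-4}4q^{\ell-1}$.
2. $T_k(n)=\ell$ if $\ell\ge3$, $k\ge50\log_2\ell$ and $n\le(q-25\log_2\ell)q^{\ell-1}$.
3. $T_k(n)=\ell+1$ if $n=q^\ell-1$, or if $kn$ is odd and $n>kq^{\ell-1}$.

## 5 Use in Decentralized SGD

Takezawa et al. [11, Theorem 2] derive their rate for decentralized SGD from the analysis of Koloskova et al. [8]. The topology enters that derivation only through the length of the finite-time convergent sequence. Our sequences can therefore replace the Base-$(k+1)$ Graph without changing the algorithm. The bound on the length is asymptotically halved, while the order of the convergence rate stays the same. We have not evaluated the new topologies in training experiments.

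## 6 Conclusion

For $k\ge8$, the shortest finite-time convergent sequence exceeds the counting bound by at most one round, and this is best possible. For $k\gg\log\log n$, it meets the counting bound for almost all $n>(k+1)^2$. Two questions remain open here: the best additive constant for $k\le7$, and whether $\log_2m$ in Theorem 2 can be replaced by a constant.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 2

The number of exceptional blocks satisfies $r_0=0$ and $r_{t+1}=2r_t+q$, so $r_t=(2^t-1)q$. Steps 1 and 2 of round $t+1$ need at most $kr_t+q^2$ regular blocks. For $t<h$, the number available is at least
$$n/q^t-r_t\ge2^tq^2-r_t=kr_t+q^2 .$$

Step 2 creates relative sizes $p/q$ and $(p+1)/q$, both in $[\alpha,\beta]$. Step 1 preserves this interval, because $\varphi$ is decreasing and
$$\varphi(\beta)=\frac{k^2}{2q^2}\ge\alpha,\qquad\varphi(\alpha)=\frac{k(k+3)}{2q^2}\le\beta.\qquad∎$$

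### A.2 Proof of Lemma 3

The assignments in Steps 1 and 2 exist because $r\le\tau\sigma$.

Step 1 gives each exceptional node at most $\tau$ neighbors and total weight at most $\tau\sigma'^2/n\le1/2$. The residual capacities in $E_e$ then sum to
$$s_e-\frac{s_e}{n}\sum_fs_f=\frac{Ls_eg}{n},$$
which is the total item mass in Step 2. So Step 2 brings every exceptional row sum to $1$. By (C), it adds at most $\lceil n/(\sigma g)\rceil+1$ neighbors to each exceptional node.

In Step 2, items have mass at most $1$ and bins have capacity at least $1/2$. Each item therefore has at most three pieces, and a regular node gains at most $3\tau$ neighbors. Every node of sheet $j$ receives the same weight,
$$\sum_{e:\,j_e=j}\frac{s_eg}n\le\frac{\tau\sigma'g}n\le1.$$

The capacities of the sheets sum to $g-g\sum_es_e/n=Lg^2/n$, which is the total item mass in Step 3. The map $a\mapsto c-a$ is an involution. Hence a piece of mass $w$ preserves symmetry, adds $w$ to every row sum in its sheet, and adds at most one neighbor per node. Thus all regular row sums become $1$. By (C), a sheet has at most $\lceil n/g^2\rceil+1$ pieces.

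Finally, the block sums produced by the three steps are $s_es_f/n$, $s_eg/n$ and $g^2/n$, respectively. In the last case, regular blocks $a$ and $b$ receive exactly the pieces of item $a+b$. ∎

### A.3 Linking Sets of Nearly Equal Size

**Lemma 6.** Partition the nodes into *bundles* whose sizes differ by at most one, and let $P$ average within bundles. Let $\omega$ be a symmetric nonnegative function on pairs of bundles with $\sum_v\omega(u,v)=|u|$. Then there is a mixing matrix $W$ such that
$$(WP)_{xy}=\frac{\omega(u,v)}{|u||v|}\qquad(x\in u,\ y\in v).$$
A node of $u$ has neighbors only in bundles $v\ne u$ with $\omega(u,v)>0$. It has one neighbor in such a bundle if $|u|=|v|$, and at most two otherwise.

*Proof.* For each bundle $u$, divide $[0,1]$ into equal intervals $I_x$, $x\in u$. For $x\in u$ and $y\in v\ne u$, put $W_{xy}=\omega(u,v)|I_x\cap I_y|$. Put $W_{xx}=\omega(u,u)/|u|$, and set all other entries to zero. Row $x$ has total weight $\omega(u,v)/|u|$ on $v$, which gives both the row sums and the formula. For the equal subdivisions of $[0,1]$ into $s$ and $s+1$ parts, each interval overlaps at most two intervals of the other subdivision. ∎

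**Lemma 7.** For $m\ge1$, we have $N_k(m+1)\ge(\lfloor k/2\rfloor+1)N_k(m)\ge\frac q2N_k(m)$.

*Proof.* Let $q<n\le(\lfloor k/2\rfloor+1)N_k(m)$. Split the nodes into $\lfloor k/2\rfloor+1$ bundles with sizes differing by at most one, and average each in $m$ rounds. Lemma 6 with $\omega(u,v)=|u||v|/n$ gives $WP=J$, where $W$ has degree at most $2\lfloor k/2\rfloor\le k$. ∎

### A.4 Proof of Lemma 4

Put $\gamma=g^2/n$, so that $q\gamma\le1/12$. For $p\in\{k,q,kq\}$, let $H_p$ be the subgroup of $\mathbb Z_L$ of order $p$.

*Bundles.* A family $F$ of $p$ blocks of size $s_F$ has $|F|=ps_F$ nodes. Split it into $s_F$ bundles, each with one node from every block. Call $\lfloor g/2\rfloor$ of the sheets $k$-sheets and the others $q$-sheets. There are at least $g/3$ of each kind. The bundles of a $p$-sheet $j$ are the sets $X\times\{j\}$, where $X$ is a coset of $H_p$.

All bundles have size $k$ or $q$, so averaging within them is a round $P$. We now define $\omega$ for Lemma 6. The *load* of a bundle $u$ is $\sum_v\omega(u,v)/|u|$, and its residual capacity is $1$ minus its load. We must bring all loads to $1$. Note that $\omega(u,v)$ contributes $\omega(u,v)/(|u||v|)$ to the block sum of $WP$ for every block meeting $u$ and every block meeting $v$.

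*Step 1: two families.* For each pair of families $F,F'$, choose one bundle in each and give this pair weight $|F||F'|/n$. Use a loop when $F=F'$. The block sums are $s_Fs_{F'}/n$, as required.

There are at most $3g\le6\sigma$ families, so we can use each bundle at most six times. Its load is then at most $6q\gamma\le1/2$, and each of its nodes has at most $12$ neighbors.

*Step 2: a family and a regular block.* Assign each family of $p$ blocks to a $p$-sheet, with at most nine families per sheet. For a family $F$, take one item of mass $ps_Fg/n\le q\gamma$ for each of the $L/p$ bundles of its sheet. The total mass $Ls_Fg/n$ equals the total residual capacity of the bundles of $F$. Cut the items into these capacities. For a piece of mass $w$, give the corresponding pair of bundles weight $pw$.

The block sums are $s_Fg/n$, and every bundle of $F$ now has load $1$. By (C), its nodes have degree at most $\lceil n/(k\sigma g)\rceil+13$. Each item has at most two pieces, so a regular node has at most $18$ neighbors so far. All bundles of a sheet have the same load, which is at most $9q\gamma$.

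*Step 3: two regular blocks.* Give each sheet the residual capacity of any one of its bundles, and let $\Lambda_p$ be the total capacity of the $p$-sheets. Then
$$\Lambda_k+\Lambda_q=g-\frac gn\sum_F|F|=L\gamma .$$
Treat the cosets $Y$ of $H_{kq}$ as items of mass $kq\gamma$, and cut them into two bins of capacities $\Lambda_k$ and $\Lambda_q$. Let $\theta_p(Y)$ be the fraction of $Y$ in bin $p$. Then $\theta_k(Y)+\theta_q(Y)=1$, and at most one $Y$ is split.

For each $p\in\{k,q\}$ and each coset $C$ of $H_p$, create an item of mass $\theta_p(Y)p\gamma$, where $Y$ is the coset of $H_{kq}$ containing $C$. Discard items of mass zero. The items for $p$ have total mass $\Lambda_p$.

At most $q\le g$ of them come from the split coset. Place these uncut in the $p$-sheets, at most three per sheet. They fit because $9q\gamma+3q\gamma\le1$. The other items all have mass $p\gamma$. Cut them into the remaining capacities of the $p$-sheets.

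For each piece or uncut item of mass $w$ belonging to $C$ in sheet $j$, add $pw$ to $\omega(X\times\{j\},(C-X)\times\{j\})$ for every coset $X$ of $H_p$. This preserves symmetry and adds $w$ to every load in the sheet, so all loads become $1$. It also adds $w/p$ to the block sum of $(a,b)$ whenever $a+b\in C$. If $a+b\in Y$, this block sum totals
$$\theta_k(Y)\gamma+\theta_q(Y)\gamma=g^2/n .$$

By (C), a regular node has degree at most $18+3+\lceil1/(k\gamma)\rceil+1\le\lceil n/(k\sigma g)\rceil+22$. ∎

### A.5 Proof of Lemma 5

Let $M_{ab}=s_at_b/n$. We call a position $(a,b)$ a *cell*.

Form a tree on the rows of $M$ by joining the regular rows in a path and attaching the exceptional rows as leaves to distinct regular rows. This tree has maximum degree at most three, so its edges have a proper coloring with colors $1,2,3$. Form three trees on the columns in the same way, using disjoint sets of attachment vertices.

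For each row edge $aa'$ of color $i$ and each edge $bb'$ of the $i$-th column tree, consider the matrix
$$\chi=(\mathbf e_a-\mathbf e_{a'})(\mathbf e_b-\mathbf e_{b'})^\top .$$
The edge differences of a tree form a basis of the zero-sum vectors. Hence these matrices span all matrices with zero row and column sums. Some integer matrix has the same row and column sums as $M$. Expanding its difference from $M$ and rounding the coefficients gives
$$M=Z+\sum_\chi\theta_\chi\chi,\qquad Z\text{ integral},\quad|\theta_\chi|\le\tfrac12 .$$

Fix a cell, and let $D$ be the number of matrices $\chi$ that are nonzero there. We have $D\le1$ if both indices are exceptional, $D\le3$ if exactly one is, and $D\le3+2+2=7$ if neither is. In all cases $M_{ab}\ge(D-1)/\kappa$.

Let $j$ be the number of terms $\theta_\chi\chi$ that are negative at this cell. Then
$$Z_{ab}\ge M_{ab}-\frac{D-j}2,$$
with strict inequality if $j\ge1$. If $j=0$, this gives $Z_{ab}\ge-1/2$, so $Z_{ab}\ge0$. If $j\ge1$, it gives $\kappa Z_{ab}>D-1-(D-j)=j-1$. Thus $\kappa Z_{ab}\ge j$ in every cell.

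Place $Z_{ab}$ nodes in cell $(a,b)$. The rows and the columns define two partitions with the prescribed sizes, and the identity matrix has block sums $Z$.

Each nonzero term $\theta_\chi\chi$ is negative at two diagonally opposite cells. Join one node from each of these cells with weight $|\theta_\chi|$, and subtract this weight from both self-loops. This changes the block sums by exactly $\theta_\chi\chi$. Since $\kappa Z_{ab}\ge j$, we can use each node at most $\kappa$ times. All self-loops then remain at least $1-\kappa/2\ge0$, and the final block sums are $M$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Put $\lambda=\alpha(k-2)=(k-1)(k-2)/(2q)$. We prove by induction on $h$ that
$$N_k(2h+1)\ge\lambda q^{2h}.\tag{1}$$
For $h=0$, this follows from $N_k(1)=q$. For $h\ge1$, put $g=q^h$. Then $\lambda g^2$ is an integer, and we must treat every $n\le\lambda g^2$.

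We will apply Lemma 3 with $\tau=1$ and $\sigma=\alpha g$. The resulting bridge is a round, because for $k\ge8$,
$$\left\lceil\frac n{\sigma g}\right\rceil+2\le k,\qquad\left\lceil\frac n{g^2}\right\rceil+4\le\left\lceil\frac{k-2}2\right\rceil+4\le k.$$
Lemma 1 with $A'=A$ then gives length $2h+1$. It remains to produce suitable blocks in $h$ rounds.

*The case $h=1$.* Lemma 7 covers $n\le q^3/4$, so assume that $n>q^3/4>2q^2$. Write $n=qL+(q+j)$ with $0\le j<q$. In one round, form $L\ge1$ regular blocks and two exceptional blocks of sizes $\lfloor(q+j)/2\rfloor$ and $\lceil(q+j)/2\rceil$. These sizes lie in $[\alpha q,q]$, and $2\le\alpha q$. So Lemma 3 applies with $\sigma'=q$.

*The case $h\ge2$.* The induction hypothesis and two applications of Lemma 7 cover all
$$n\le\frac{(\lfloor k/2\rfloor+1)^2\lambda}{q^2}\,g^2 .$$
The coefficient of $g^2$ is $175/243$ for $k=8$, and at least $\lambda/4\ge7/10$ for $k\ge9$. We may therefore assume that $n>\frac23g^2$.

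Since $2^{h-1}q^{h+1}=(2/q)^{h-1}g^2<n$, Lemma 2 applies. It gives
$$r=(2^h-1)q\le\tfrac72q^{h-1}\le\alpha g.$$
Take $\sigma'=\beta g\le\frac59g$. Then $\sigma'g\le n$ and $2\sigma'^2\le\frac{50}{81}g^2\le n$. The exceptional blocks contain at most $\alpha\beta g^2<n$ nodes, so a regular block exists. All hypotheses of Lemma 3 hold, which proves (1).

By (1) and Lemma 7, $N_k(m)\ge\frac\lambda2q^{m-1}$ for every $m\ge1$. Since $(k-1)(k-2)\ge(k-4)(k+1)$, we have $\lambda/2\ge(k-4)/4\ge1$. In particular, $N_k(\ell+1)\ge q^\ell\ge n$. ∎

### B.2 Proof of Theorem 2

Here the exceptional blocks come from a shorter finite-time convergent sequence. Let $s_j$ be the largest integer coprime to $q$ with $T_k(s_j)\le j$, and write $s_j=(q-d_j)q^{j-1}$. Merging gives $s_1\ge k$ and $s_2\ge k^2$, so $d_1\le1$ and $d_2\le2$. The hypothesis of the theorem implies $k\ge80$.

**Claim.** Let $j\ge3$ and $h=\lfloor(j-1)/2\rfloor$. If $d_h\le q/2$, then
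$$N_k(j)\ge(q-d_h-24)q^{j-1}\qquad\text{and}\qquad d_j\le d_h+25.\tag{2}$$

*Proof of the claim.* Put $g=q^h$ and $s=s_h\in[g/2,g]$. Sets of size $s$ or $g$ can be averaged in $h$ rounds. Theorem 1 covers $n\le12q^{j-1}$, so assume that $n$ is larger.

Suppose first that $j=2h+1$. Since $s$ is coprime to $g$, we can write $n=sy+gL$ with $0\le y<g$, and then $L\ge1$. Use $y$ exceptional blocks of size $s$. Lemma 3 applies with $\sigma=s$, $\sigma'=g$ and $\tau=2$. Its bridge has degree at most $\lceil n/(sg)\rceil+7$. By Lemma 1, $N_k(j)\ge(k-7)sg$.

Suppose next that $j=2h+2$, so $n>12qg^2$. Choose successively integers $0\le x<q$, $0\le y<g$ and $0\le z<k$ with
$$ksx\equiv n\pmod q,\qquad sy\equiv\frac{n-ksx}q\pmod g,\qquad z\equiv\frac{n-ksx-qsy}{qg}\pmod k.$$
Then $n=ksx+qsy+qgz+gL$ with $kq\mid L$. Use $x$ families of $k$ blocks of size $s$, $y$ families of $q$ blocks of size $s$, and $z$ families of $q$ blocks of size $g$. There are fewer than $3g$ families. They contain fewer than $3qg^2$ nodes, so $L>0$. Lemma 4 with $\sigma=s$, followed by Lemma 1, gives $N_k(j)\ge(k-22)ksg$.

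In both cases,
$$N_k(j)\ge\Bigl(1-\frac{24}q\Bigr)\Bigl(1-\frac{d_h}q\Bigr)q^j\ge(q-d_h-24)q^{j-1}.$$
One of the integers $N_k(j)-k,\dots,N_k(j)$ is congruent to $1$ modulo $q$. Hence $s_j\ge N_k(j)-k$, which gives the second part of (2) and proves the claim.

We now show by induction that $d_j\le25\log_2j$ for $2\le j\le m$. This holds for $j=2$. For $j\ge3$, we have $d_h\le25\log_2m\le q/2$, so the claim applies. Moreover,
$$d_h+25\le25\log_2j.$$
For $h=1$ this follows from $26\le25\log_23$, and for $h\ge2$ it follows from the induction hypothesis and $h\le j/2$. This completes the induction. The same inequality and the first part of (2), with $j=m$, prove the theorem. ∎

### B.3 Proof of Theorem 3

Choose $h,h'$ with $|h-h'|\le1$ and
$$h+h'=\begin{cases}\ell+1&\text{if }k\ge2,\\\ell+3&\text{if }k=1.\end{cases}$$
Both $q^h$ and $q^{h'}$ are $\Theta(\sqrt n)$, with constants depending on $k$.

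We use the following variant of the growth round in Section 4.2. Merge exceptional blocks of equal size $q$ at a time, as far as possible. Apply a split-merge to each remaining exceptional block. Merge the unused regular blocks $q$ at a time. At most $k$ regular blocks are left over. They stay idle and become exceptional, with relative size $1/q$.

After $t$ rounds, every exceptional relative size is an iterate $\varphi^i(1/q)$ with $0\le i<t$. Round $t+1$ therefore uses at most $kt$ split-merges, and $r_{t+1}\le r_t+kt+k$. Up to time $\max\{h,h'\}$, there are thus $O(\log^2n)$ exceptional blocks among $\Omega(\sqrt n)$ blocks. For large $n$, every round has enough regular blocks, and regular blocks outnumber exceptional ones by a factor of at least three.

The map $\varphi$ is affine with slope in $(-1,0)$. All its iterates at $1/q$ therefore lie between $1/q$ and $\varphi(1/q)=k^2/q^2$. So exceptional relative sizes are at least $1/q$ for $k\ge2$, and at least $1/4$ for $k=1$.

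Let $(s_a)$ and $(t_b)$ be the block sizes after $h$ and $h'$ rounds. For $k\ge2$, the ratio $s_at_b/n$ is at least $q\ge3$ when both blocks are regular, and at least $1$ when exactly one is. For $k=1$, the corresponding bounds are $8$ and $2$. Hence Lemma 5 applies with $\kappa=\min\{k,2\}$. Relabel the nodes of each growth phase to match the partitions it provides. Lemma 1 gives $T_k(n)\le h+h'+1$. ∎

## Appendix C. Proof of Theorem 4

Each row and column of a product of $t$ rounds has at most $q^t$ nonzero entries.

**(a)** No $k$-regular graph on $n$ nodes exists when $kn$ is odd. Hence some column of $W_1$ has at most $k$ nonzero entries. The same column of $W_m\cdots W_1$ has at most $kq^{m-1}<n$ nonzero entries, so this product is not $J$.

**(b)** Suppose that $W_m\cdots W_1=J$, and put $A=W_{m-1}\cdots W_1$. Since $W_mA=J$, each column of $A$ has at least $n/q>q^{m-1}-1$ nonzero entries, and so exactly $q^{m-1}$. By counting, each row also has exactly $q^{m-1}$.

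The same argument applied to the transposed identity $W_1\cdots W_m=J$ shows that each column of $W_2\cdots W_m$ has $q^{m-1}$ nonzero entries. Thus each column $v$ of $W_m$ has a support $\Gamma(v)$ of size exactly $q$. Call $v$ *unbalanced* if the nonzero entries in this column are not all equal.

Fix a node $x$. The $q^{m-1}$ sets $\Gamma(v)$ with $A_{vx}>0$ cover all $q^m-1$ nodes. So one node is covered twice and every other node once. For such a $v$ and $y\in\Gamma(v)$, the product $(W_m)_{yv}A_{vx}$ equals $1/n$ if $y$ is covered once, and is smaller if $y$ is covered twice. Consequently, exactly two nodes in the support of column $x$ of $A$ are unbalanced.

Let $U$ be the number of unbalanced nodes. Counting pairs $(v,x)$ with $v$ unbalanced and $A_{vx}>0$ gives
$$Uq^{m-1}=2(q^m-1).$$
Thus $q^{m-1}$ divides $2$, which is impossible for $q\ge3$ and $m\ge2$.

**(c)** Suppose that $W_{m+1}A=J$, where $A=W_m\cdots W_1$. Since $n$ is odd, some node $x$ is isolated in the first round. Column $x$ of $A$ therefore has at most $2^{m-1}=(n+1)/2$ nonzero entries.

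This column must have total mass $2/n$ on each matched pair of $W_{m+1}$, and mass $1/n$ on each isolated node. It follows that $W_{m+1}$ has exactly one isolated node $z$ and that the column has exactly $2^{m-1}$ nonzero entries. The entry at $z$ is $1/n$, and the other nonzero entries are $2/n$.

The support of column $x$ must therefore double in each of the rounds $2,\dots,m$. In round $m$, node $z$ is thus matched with some node $y$, where exactly one of the two had positive mass beforehand and both have positive mass afterwards. Their new masses are $1/n$ and $2/n$. So the two weights in row $z$ of $W_m$ are $1/3$ and $2/3$.

As $z$ is isolated in the last round, every entry in row $z$ of $A$ equals $1/n$. This row dominates $\frac23u$ entrywise, where $u$ is some row of $W_{m-1}\cdots W_1$. The entries of $u$ sum to $1$, and at most $(n+1)/2$ of them are nonzero. Hence $\frac23\le\frac{n+1}{2n}$, that is, $n\le3$. This contradicts $m\ge3$. ∎
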